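# Active Ranking under Strong Stochastic Transitivity, and How Much Parametric Assumptions Help

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many adaptively chosen noisy comparisons are needed to order $n$ items when the only assumption is strong stochastic transitivity (SST). The relevant gap $\Delta_i$ between two neighbouring items is the largest difference in their performance against a single opponent. This opponent is unknown, and may be the only one that tells them apart. If all gaps are at least $\Delta$, the sample complexity is $n\min\{n,1/\Delta\}/\Delta^2$. For constant $\Delta$ this is nearly linear, whereas earlier guarantees are quadratic or worse. We also show that every SST matrix has instance complexity $\sum_i\Delta_i^{-2}$, up to logarithmic factors. We then measure the value of parametric assumptions. For every regular link function, including the Bradley-Terry-Luce and Thurstone links, our algorithm nearly attains the instance complexity without knowing the link, however close the probabilities are to zero or one. For an arbitrary known link, a second algorithm attains the minimax rate $n/\Delta^2$.

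## 1 Introduction

In tournaments, surveys and crowdsourced evaluations, the next pair to be compared can often be chosen in the light of earlier outcomes. Suppose that item $i$ beats item $j$ with an unknown probability $M_{ij}$, and that we want the complete order of $n$ items. How does the number of comparisons required depend on what is assumed about $M$?

Heckel, Shah, Ramchandran and Wainwright [HSRW16] compared two extremes: no assumption at all, and a parametric model $M_{ij}=\Phi(w_i-w_j)$ with a known link $\Phi$. They showed that the two differ only by logarithmic factors, provided that the probabilities stay away from zero and one and that the slope of $\Phi$ is bounded above and below. They asked for an algorithm that remains optimal when the probabilities approach zero and one.

Between these extremes lies strong stochastic transitivity, which says that a better item does at least as well against every opponent. It contains all parametric models. Under SST, two items can be ordered by any one opponent against which they perform differently. We call such an opponent a *judge*. The difficulty is circular: ordering the items requires finding the judges, and finding the judges quickly requires the order.

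Our first contribution is an algorithm that breaks this circle, together with lower bounds. Let $\Delta_i$ be the gap that the best judge sees between ranks $i$ and $i+1$, and let $H=\sum_i\Delta_i^{-2}$. On every SST matrix, even an algorithm that is told $M$ up to relabeling needs order $H$ comparisons, and this is attainable up to a factor $\log^2 n$. Our algorithm is told nothing and uses
$$O\Big(H\log\frac1\delta\Big)+\widetilde O\Big(\sum_i\frac{\min\{n,1/\Delta_i\}}{\Delta_i^2}\Big)$$
comparisons at error probability $\delta$. The first term is necessary on every instance. The second is necessary in the worst case for every profile of small gaps, up to logarithmic factors.

Our second contribution concerns parametric models. Under a mild shape condition on the link, the same algorithm is instance-optimal up to logarithmic factors for all weight vectors. This answers the question of [HSRW16] for complete rankings. For arbitrary links we determine the minimax rate. When all gaps are at least $\Delta\le 1/32$, the worst-case costs are as follows, up to logarithmic factors.

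| What the algorithm may assume | Comparisons |
|---|---|
| Nothing [HSRW16] | at least $n^3/\Delta^2$ |
| SST | $n\min\{n,1/\Delta\}/\Delta^2$ |
| A parametric model with any known link | $n/\Delta^2$ |
| The whole matrix, up to relabeling | $n/\Delta^2$ |

**Related work:** Noisy sorting algorithms [FRPU94, RLS19] depend on the head-to-head margins $M_{i,i+1}-1/2$, which can vanish under SST. Ren, Liu and Shroff [RLS19] prove matching lower bounds for algorithms that must work under weak transitivity, and for the Bradley-Terry-Luce (BTL) model. The BTL case of our Theorem 3(a) is therefore known, with sharper logarithms. See [CLM18] for top-$k$ selection in that model.

The closest work is that of Saad, Verzelen and Carpentier [SVC23]. They assume only that the rows of a matrix are ordered entrywise, and obtain the rate $\sum_i n/\|M_{i\cdot}-M_{i+1,\cdot}\|_2^2$. That a few opponents may carry most of the information was also exploited in [JKDN15], and in [CGMS17] for passive sampling. Falahatgar et al. show that approximate ranking under SST needs $\Omega(n^2)$ comparisons when no gap is assumed [FHO+17]. Under an additional triangle inequality, they obtain the rate $n\min\{n,1/\varepsilon\}/\varepsilon^2$ for the different task of estimating all of $M$ [FJO+18].

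Ordering items through third parties recalls the nuts-and-bolts problem [ABF+94]. Generalized sorting, recently solved optimally [DM26], differs in that the informative pairs are known and include all neighbours. Among our tools, the bisection follows noisy binary search [KK07], and the use of parallel copies follows [CL15]. Theorem 3(b) combines Clarkson's sampling argument [Cla95] with sample compression [LW86], in the spirit of inference from comparisons [KLMZ17].

**Organization:** Section 2 sets up the problem. Section 3 gives the algorithm and its optimality, and Section 4 treats parametric models. Proofs are in Section 5, and open questions in Section 6.

## 2 Problem formulation and background

### 2.1 Pairwise probabilities and rankings

Let $n\ge2$, and let $M\in[0,1]^{n\times n}$ satisfy $M_{ij}+M_{ji}=1$. We write $M\in\mathcal C_{\rm SST}$ if its rows are distinct and the items can be ranked so that $M_{ik}\ge M_{jk}$ for all $k$ whenever $i$ is ranked above $j$. This ranking is unique, and it agrees with the Borda scores $\tau_i=\frac1{n-1}\sum_{k\ne i}M_{ik}$.

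In definitions and proofs we name items by their ranks, with $1$ the best. Thus $M_{ik}$ is nonincreasing in $i$ and nondecreasing in $k$. Algorithms do not see these names. The letters $c,C$ denote positive universal constants.

### 2.2 The active ranking problem

An algorithm repeatedly selects a pair and observes an independent outcome. A comparison of an item with itself is a fair coin toss. The algorithm is *$\delta$-accurate over a class* if, on each matrix in the class, it stops and returns the true ranking with probability at least $1-\delta$. We write $Q$ for its number of comparisons, and assume $\delta\le0.1$ throughout.

### 2.3 Judges and gaps

To treat probabilities near zero and one together with all others, we use the variance-stabilizing scale
$$A_{ik}=\phi(M_{ik}),\qquad \phi(p)=\tfrac2\pi\arcsin\sqrt p .$$
The matrix $A$ has the same monotonicity as $M$, and $A_{ik}+A_{ki}=1$. Since $\phi'\ge2/\pi$, differences in $A$ are at least $2/\pi$ times those in $M$. We set $A_{i0}=0$ and $A_{i,n+1}=1$. Define
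$$\Delta_i=\max_k\,(A_{ik}-A_{i+1,k}),\qquad H=\sum_{i=1}^{n-1}\Delta_i^{-2}.$$

For $0<\gamma\le\Delta_i$, the judges of strength $\gamma$ form the set $J=J_i(\gamma)=\{k:A_{ik}-A_{i+1,k}\ge\gamma\}$. Their *visibility* is
$$\omega_i(\gamma)=\max\Big\{\operatorname{Leb}\Big(\bigcup_{k\in J}[A_{i+1,k-1},A_{i,k+1}]\Big),\ \frac{|J|}n,\ \mathbf 1\{i\in J\}\Big\},$$
where Leb denotes length. The three terms correspond to three ways of looking for a judge: aiming at a random winning probability, picking a random opponent, and comparing the two items directly. A single judge already gives
$$\omega_i(\gamma)\ge\max\{\gamma,1/n\}.\tag{1}$$

### 2.4 Parametric models

A *link* is a continuous distribution function $\Phi$ with $\Phi(t)=1-\Phi(-t)$. The class $\mathcal C_\Phi\subset\mathcal C_{\rm SST}$ consists of the matrices $M_{ij}=\Phi(w_i-w_j)$, $w\in\mathbb R^n$, that have distinct rows. We write $\psi=\phi\circ\Phi$.

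## 3 Active ranking under strong stochastic transitivity

### 3.1 Judge search (JS) algorithm

The algorithm keeps a list of the items and improves it in stages. At the start of stage $h$, each item should be within $4h$ positions of its rank. Bisection in such a list narrows the search for a judge to $O(h)$ candidates. One judge then improves the positions of order $h$ items, which pays for testing all the candidates.

In stage $h$, put $g=\lfloor h/8\rfloor$ and $a_t=1+(t-1)h$. The *blocks* are the intervals $[a,b]=[a_t,a_{t+1}]$ contained in $[1,n]$. The *window* $W$ of a block consists of the items at list positions in $[a-4h,b+4h]$. Let $o$ be the number of items listed before $W$. We use four subroutines, each with an accuracy $\varepsilon$ and a failure parameter $\eta$.

- **Estimate $A_{uk}$.** Compare $u$ with $k$ a total of $\lceil\log(2/\eta)/(2\varepsilon^2)\rceil$ times, and apply $\phi$ to the fraction won by $u$.
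- **Probe rank $x$ against $k$.** Draw $m=\lceil5000\log(2/\eta)\rceil$ items $u$ uniformly from $W$, with replacement. Estimate each $A_{uk}$ afresh, with failure parameter $10^{-3}$. Return the $\lceil qm\rceil$-th largest estimate, where $q=(x-o-\frac12)/|W|$.
- **Test $k$.** Probe ranks $a+g$ and $b-g$ against $k$, obtaining $y^+$ and $y^-$. Put $z_k=(y^++y^-)/2$. The test *passes* if $y^+-y^->4\varepsilon$.
- **Trial.** Draw $\theta\in[0,1]$ and $p\in[n]$ uniformly. Start with $(l,r)=(0,n+1)$. While $r>l+1$, test the item $k$ at position $\lfloor(l+r)/2\rfloor$; move $l$ to that position if $z_k<\theta$, and move $r$ there otherwise. Finally, test every item within $8h$ of one of the positions $l$, $p$ and $a$.

**Algorithm 1 (one run, with parameter $\delta$).** Start from any list, with $h\ge1$ the smallest power of two such that $4h\ge n$. In stage $h$, put $\lambda_h=h\log(2n)+\mathbf 1\{h=1\}\log(1/\delta)$.

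1. *Search.* For each block, run threads $s=1,2,\dots$ in parallel, so that thread $s$ has made $\lfloor T/s^2\rfloor$ comparisons by time $T$. Thread $s$ performs trials $j=1,2,\dots$ with $\varepsilon=2^{-s}$ and $\eta=10^{-3}/(nsj)^2$. Stop at the first time $T$ by which some test with $\lambda_h/\varepsilon^2\le T$ has passed. Keep its $k$, $z_k$ and $\varepsilon$.
2. *Split.* For block $t$, estimate $A_{uk}$ for all $u\in W$, with accuracy $\varepsilon$ and $\eta=10^{-3}/n^2$. Let $V_t$ consist of the items listed before $W$ and the items of $W$ whose estimate exceeds $z_k$.
3. *Reorder.* List the items in order of the first $t$ for which they belong to $V_t$, with the remaining items last. If $h>1$, halve $h$ and return to step 1.
4. *Verify.* For each $i<n$, take the $k$ and $\varepsilon$ of block $[i,i+1]$. For the items $u,v$ at positions $i,i+1$, estimate $A_{uk}$ and $A_{vk}$ afresh, with accuracy $\varepsilon/2$ and $\eta=\delta/(2n)$. Output the list if, for every $i$, the first estimate exceeds the second by more than $\varepsilon$. Otherwise output nothing.

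The JS algorithm executes independent runs $r=1,2,\dots$ in parallel. Run $r$ has parameter $\delta2^{-r}$ and is allowed $\lfloor T/2^r\rfloor$ comparisons by time $T$. The first output is returned.

### 3.2 Guarantees and optimality of the JS algorithm

**Theorem 1.** *Let $M\in\mathcal C_{\rm SST}$.*

*(a) The JS algorithm is $\delta$-accurate over $\mathcal C_{\rm SST}$. For every choice of $0<\gamma_i\le\Delta_i$, with $\Lambda=\log(2n/\min_i\gamma_i)$,*
$$\mathbb E_M[Q]\le C\sum_{i=1}^{n-1}\frac1{\gamma_i^2}\Big(\log\frac1\delta+\frac{\Lambda^4}{\omega_i(\gamma_i)}\Big).\tag{2}$$

*(b) Every algorithm that is $\delta$-accurate over $\mathcal C_{\rm SST}$ has $\mathbb E_M[Q]\ge cH\log(1/\delta)$. Every algorithm that is $\delta$-accurate over the relabelings of $M$ has*
$$\mathbb E_M[Q]\ge cH\max\{1,\ M_{\min}\log(1/\delta)\},\qquad M_{\min}=\min_{u,v}M_{uv}.$$

*(c) Some algorithm that is given $M$ up to relabeling is $\delta$-accurate over these relabelings and has $\mathbb E[Q]\le CH(\log(1/\delta)+\log^2n)$.*

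Taking $\gamma_i=\Delta_i$ in (2) and using (1) gives
$$\mathbb E_M[Q]\le CH\log\frac1\delta+C\Lambda^4\sum_i\frac{\min\{n,1/\Delta_i\}}{\Delta_i^2}.\tag{3}$$
By part (b), JS is thus optimal up to a universal constant on every SST matrix as $\delta\to0$. The second term of (3) is the cost of locating the judges. It cannot be avoided.

**Theorem 2.** *Let $n\ge3$ and $\gamma_1,\dots,\gamma_{n-1}\in(0,1/32]$. Let $\sigma$ be the number of intervals $(2^{-s-1},2^{-s}]$ that contain some $\gamma_i$. For every algorithm that is $\delta$-accurate over $\mathcal C_{\rm SST}$, there is an $M\in\mathcal C_{\rm SST}$ with $\Delta_i\ge\gamma_i$ for all $i$, and with entries in $[0.03,0.97]$, such that*
$$\mathbb E_M[Q]\ge\frac c\sigma\sum_i\frac{\log(1/\delta)+\min\{n,1/\gamma_i\}}{\gamma_i^2}.$$

Since $\sigma\le C\Lambda$, this matches (3) up to logarithmic factors. At fixed $\delta$, bound (3) also shows that an instance of complexity $H$ costs $\widetilde O(H^{3/2})$ without prior knowledge. The exponent $3/2$ is optimal: take $\gamma_1=1/n$ and all other $\gamma_i=1/32$.

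### 3.3 Gains due to transitivity

Up to logarithmic factors, (2) contains the earlier bounds. Taking $\gamma_i=A_{i,i+1}-1/2$, when this is positive, gives $\omega_i=1$ and recovers the head-to-head bound of [RLS19].

Next let $d_1\ge\dots\ge d_n$ be the entries of $A_{i\cdot}-A_{i+1,\cdot}$, and take $\gamma_i=d_r$, where $r$ maximizes $rd_r^2$. Then
$$\gamma_i^2\omega_i(\gamma_i)\ge\frac{\|d\|_2^2}{n(1+\log n)}\ge\frac{c(\tau_i-\tau_{i+1})^2}{1+\log n},$$
which recovers the bounds of [SVC23] and [HSRW16].

The improvement can be polynomial. Suppose that small differences go unnoticed, as in a semiorder [Luc56]. For some $2\le q\le n/2$, let $M_{ij}=1/2$ when $|i-j|<q$, and $M_{ij}=3/4$ when $j-i\ge q$. The head-to-head bound is infinite, the Borda bound is of order $n^3$, and the bound of [SVC23] is of order $n^2$. The JS algorithm uses $O(n\log^4n)$ comparisons.

For the first row of the table, recall Theorem 1(b) of [HSRW16]. An algorithm that recovers the Borda order of every matrix needs $c\sum_i(\tau_i-\tau_{i+1})^{-2}$ comparisons on any matrix with entries in $[3/8,5/8]$. For $M_{ij}=1/2+2\Delta$, $i<j$, this is of order $n^3/\Delta^2$.

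## 4 How much parametric assumptions help

Call a link *regular* if $\psi$ is the integral of a bounded function that is monotone on each of finitely many intervals partitioning $\mathbb R$. The BTL link is regular, since $\psi'(t)=1/(2\pi\cosh(t/2))$. So is the Thurstone link, since its $\psi'$ is even, analytic and eventually decreasing. A regular link may have several modes, and may be flat near zero.

**Theorem 3.**

*(a) For every regular link there is a constant $C_\Phi$ such that, on every $M\in\mathcal C_\Phi$, the JS algorithm satisfies*
$$\mathbb E_M[Q]\le C_\Phi H\Big(\log\frac1\delta+\log^4\frac{2n}{\min_i\Delta_i}\Big).$$

*(b) Let $\Phi$ be any link and let $\Delta\le1/4$. Some algorithm that is given $\Phi$ and $\Delta$ is $\delta$-accurate over $\{M\in\mathcal C_\Phi:\min_i\Delta_i\ge\Delta\}$, and on this class it satisfies*
$$\mathbb E_M[Q]\le\frac{Cn}{\Delta^2}\Big(\log\frac1\delta+\log^8\frac n\Delta\Big).$$
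*Every algorithm that is $\delta$-accurate over this class needs $cn/\Delta^2$ comparisons in expectation on some member.*

The class $\mathcal C_\Phi$ is closed under relabeling, so Theorem 1(b) applies to algorithms designed for it. By part (a), knowing a regular link, and even the set of weights, therefore saves only a factor polylogarithmic in $n$, $1/\delta$ and the inverse gaps. No bound on the weights is required.

Part (b) shows that no parametric model is as hard as the SST class. Together with Theorem 2, it identifies $\min\{n,1/\Delta\}$ as the minimax value of a parametric assumption, up to logarithmic factors.

## 5 Proofs

We repeatedly use the following formula for the Hellinger affinity of two Bernoulli laws. If $x=|\phi(p)-\phi(q)|$, then
$$\sqrt{pq}+\sqrt{(1-p)(1-q)}=\cos(\pi x/2).\tag{4}$$
We write $\operatorname{kl}(p,q)$ for their Kullback-Leibler divergence.

### 5.1 Proof of Theorem 1(a)

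Call the list *valid for stage $h$* if every item is within $4h$ positions of its rank. In a valid list, the items before a window have ranks less than $a$, and those after it have ranks greater than $b$. Hence each item $x\in[a,b]$ is the $(x-o)$-th best item of $W$.

An estimate is *correct* if its error is at most its accuracy. A probe with output $y$ is *correct* if
$$A_{x+g,k}-\varepsilon\le y\le A_{x-g,k}+\varepsilon.$$
A test that passes with correct probes thus satisfies
$$A_{ak}>z_k+\varepsilon,\qquad A_{bk}<z_k-\varepsilon.\tag{5}$$
Call $i$ an *inner index* of the block if $a+2g\le i<b-2g$. A block has $h-4g\ge h/2$ inner indices.

**Lemma 1.** *An estimate is correct with probability at least $1-\eta$. If the list is valid, so is a probe.*

**Lemma 2.** *Suppose that the list is valid, that (5) holds in every block, and that the estimates in step 2 are correct. Then after step 3 every item is within $2h-2$ positions of its rank.*

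**Lemma 3.** *Let $i$ be an inner index, let $\gamma\le\Delta_i$, and let $\varepsilon\le\gamma/12$. There is a set of "lucky" draws $(\theta,p)$, depending only on $M,i,\gamma$ and of probability at least $\omega_i(\gamma)/2$, with the following property. In a lucky trial with a valid list and correct probes, some test passes.*

Consider one run, whose parameter $\delta$ is at most $0.05$. If the estimates in step 4 are correct and a list is output, then each item does strictly better than its successor against some opponent. By SST the list is the true ranking. So the run outputs a wrong list with probability at most $\delta$.

There are at most $2n$ blocks over all stages, and a trial makes at most $4n$ probes. By Lemma 1 and a union bound, with probability at least $0.97$ all probes made with a valid list and all estimates in step 2 are correct. On this event, Lemma 2 and induction show that every list is valid and that the last list is exact. By (5), the true differences examined in step 4 exceed $2\varepsilon$. The list is therefore output if the estimates in that step are correct.

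We now bound the cost on this event. Fix a block and an inner index $i$, and choose $s$ with $\gamma_i/24<2^{-s}\le\gamma_i/12$. Let $j$ be the index of the first lucky trial of thread $s$, with all draws made in advance. By Lemma 3, the search stops by time
$$X=C4^s\big[\lambda_h+s^2j\,(h+\log n)\log(nsj)\big].$$
The search makes at most $2X$ comparisons. The stopping rule ensures that steps 2 and 4 cost $O(\lambda_h/\varepsilon^2)=O(X)$ for this block.

The variable $j$ is geometric with mean at most $2/\omega_i(\gamma_i)\le2n$, and $s\le C\Lambda$. Thus
$$\mathbb E[X]\le C\gamma_i^{-2}\big[\lambda_h+(h+\log n)\Lambda^3/\omega_i(\gamma_i)\big].$$
In each block use the inner index that minimizes the right side. The minimum is at most $2/h$ times the sum over inner indices. Summing over the stages, we have
$$\sum_h\frac{h+\log n}h\le C\log n,\qquad\sum_h\frac{\lambda_h}h\le C\log^2n+\log\frac1\delta.$$
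The sum of all the variables $X$ therefore has mean at most $B(\delta)$, the right side of (2). By Markov's inequality, the run produces an output within $CB(\delta)$ comparisons with probability at least $1-0.03-0.04-0.05>7/8$.

Finally consider the parallel runs. Their error probabilities sum to at most $\delta$. The first run to meet its bound is run $r$ with probability at most $8^{1-r}$. In that case JS stops within $C2^rB(\delta2^{-r})\le Cr2^rB(\delta)$ comparisons. Summing over $r$ proves (2). ∎

#### 5.1.1 Proof of Lemma 1

Jensen's inequality and (4) give $\operatorname{kl}(q,p)\ge-2\log\cos(\pi x/2)\ge2x^2$. By the Chernoff bound, an estimate from $N$ comparisons errs by more than $\varepsilon$ with probability at most $2e^{-2N\varepsilon^2}\le\eta$.

For a probe, $|W|\le9h+1$ implies $(g+\frac12)/|W|\ge1/80$. So at most a fraction $q-1/80$ of $W$ has rank less than $x-g$, and at least a fraction $q+1/80$ has rank at most $x+g$. Each of the $m$ independent estimates therefore exceeds $A_{x-g,k}+\varepsilon$ with probability at most $q-0.01$. It is at least $A_{x+g,k}-\varepsilon$ with probability at least $q+0.01$. By Hoeffding's inequality, the probe is incorrect with probability at most $2e^{-m/5000}\le\eta$. ∎

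#### 5.1.2 Proof of Lemma 2

Monotonicity and (5) give
$$\{1,\dots,a_t\}\subseteq V_t\subseteq\{1,\dots,a_{t+1}-1\}.$$
So the sets are nested. Both the ranks and the new positions of the items in $V_t\setminus V_{t-1}$ lie strictly between $a_{t-1}$ and $a_{t+1}$, a range of $2h-1$ integers. The first group lies in a range of $h$ integers. The last group lies in a range of at most $2h-1$, since $n-a_t<2h$ for the last block. ∎

#### 5.1.3 Proof of Lemma 3

Correct probes give $y^+\ge A_{ik}-\varepsilon$ and $y^-\le A_{i+1,k}+\varepsilon$. Hence every member of $J=J_i(\gamma)$ passes when tested. An item $u$ that fails satisfies
$$A_{iu}-3\varepsilon\le z_u\le A_{i+1,u}+3\varepsilon.\tag{6}$$

If $i\in J$, every draw is lucky, because item $i$ lies within $5h$ of position $a$. Every draw with $p\in J$ is lucky, because item $p$ lies within $4h$ of position $p$.

Now let $k,\dots,k'$ be a maximal run of consecutive members of $J$, and suppose that
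$$A_{i+1,k-1}+\gamma/4<\theta<A_{i,k'+1}-\gamma/4.\tag{7}$$
Assume that no test passes, so that no member of the run is tested. By (6), tested items $u<k$ have $z_u<\theta$, and tested items $u>k'$ have $z_u>\theta$. When the bisection ends, position $l$ is $0$ or holds an item of rank less than $k$. Likewise, position $l+1$ is $n+1$ or holds an item of rank greater than $k'$. Validity gives $|l-k|\le4h$. Item $k$ is then within $8h$ of position $l$ and is tested, a contradiction.

Let $O$ be the union of the intervals (7) over all runs. Each has length at least $\gamma/2$, so widening every component of $O$ by $\gamma/4$ on both sides at most doubles its measure. The closure of the widened set contains $\bigcup_{k\in J}[A_{i+1,k-1},A_{i,k+1}]$. This accounts for the remaining term of $\omega_i(\gamma)$. ∎

### 5.2 Proof of Theorem 1(b)

Fix $i$, and let $Q_i$ count the comparisons that involve $i$ or $i+1$. Since $\sum_iQ_i\le4Q$, it suffices to bound $\mathbb E_M[Q_i]$, which we may assume finite. Let $M'$ be $M$ with these two labels exchanged. The matrices differ only in entries counted by $Q_i$, and by at most $2\Delta_i$ on the scale $\phi$.

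We use the standard change-of-measure inequality [KCG16], which follows from the chain rule and data processing. If the algorithm is $\delta$-accurate on two matrices $M,\bar M$ with different rankings, and $Q_{uv}$ counts the comparisons of $u$ with $v$, then
$$\sum_{u<v}\mathbb E_M[Q_{uv}]\operatorname{kl}(M_{uv},\bar M_{uv})\ge\operatorname{kl}(1-\delta,\delta)\ge\tfrac12\log\tfrac1\delta.\tag{8}$$

For the first claim, take $\bar M=\frac13M+\frac23M'$. Any two rows other than the pair $\{i,i+1\}$ are ordered in the same way in $M$ and $M'$, and hence in $\bar M$. Also
$$\bar M_{i+1,k}-\bar M_{ik}=\tfrac13(M_{ik}-M_{i+1,k})\quad\text{for all }k.$$
So $\bar M\in\mathcal C_{\rm SST}$, with $i$ and $i+1$ reversed. For Bernoulli laws $P,P'$, bounding the divergence by the $\chi^2$ distance gives
$$\operatorname{KL}\big(P,\tfrac13P+\tfrac23P'\big)\le\frac43\sum\frac{(P-P')^2}{P+P'}\le\frac83\sum\big(\sqrt P-\sqrt{P'}\big)^2.$$
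By (4), each divergence in (8) is at most $C\Delta_i^2$. The first claim follows.

For the second claim, take $\bar M=M'$. The divergences are at most $C\Delta_i^2/M_{\min}$, which gives the term $M_{\min}\log(1/\delta)$.

To obtain the term $1$, abort the algorithm before $Q_i$ exceeds $T=\lfloor10\,\mathbb E_M[Q_i]\rfloor$. It now outputs the ranking of $M$ with probability at least $0.8$ under $M$, and at most $0.1$ under $M'$. The affinity of the two transcript laws is therefore at most $3/4$. By (4), each comparison counted by $Q_i$ has affinity at least $1-5\Delta_i^2$, and all others have affinity one. By induction on $T$, the transcript affinity is at least $1-5T\Delta_i^2$. Hence $T\ge1/(20\Delta_i^2)$. ∎

### 5.3 Proof of Theorem 1(c)

Replace step 1 as follows. In each block, take the inner index $i$ with the largest $\Delta_i$. The rank $k$ of its best judge is known. Test all items within $4h$ of position $k$, with $\varepsilon=\Delta_i/12$ and $\eta=10^{-3}/n^2$. Keep one that passes, and abandon the run if none does.

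With a valid list and correct probes, the judge is among these items and passes. The block costs $O(\lambda_h/\Delta_i^2)$. The rest of Section 5.1 applies and gives the bound $CH\sum_h\lambda_h/h$. ∎

### 5.4 Proof of Theorem 2

Let $d=\lfloor n/3\rfloor$. Every adjacent pair avoids either the last $d$ ranks or the first $d$ ranks. Transposing $M$ reverses the ranking and the sequence of gaps. So we may assume that the pairs avoiding the last $d$ ranks carry half of the sum in the theorem.

Among these, keep the pairs $(i,i+1)$ with $i$ of one parity and $\gamma_i$ in one dyadic interval $(\gamma/2,\gamma]$. For a suitable choice, this leaves $T\le n/2$ disjoint *hard pairs* that carry a fraction $1/(4\sigma)$ of the sum.

**Construction.** Put $q=\lceil4n\gamma\rceil\le d$ and
$$B_t(v)=\gamma\Big\lfloor\frac{v+t}q\Big\rfloor,\qquad 1\le v\le d,\quad0\le t\le T.$$
These numbers lie in $[0,1/4]$. Define a base matrix $A$ above the diagonal as follows.

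- Within a hard pair, the entry is $1/2$.
- For $u\le n-d$, the entry $(u,n-d+v)$ is $5/8+B_t(v)$, where $t$ is the number of hard pairs ranked entirely below $u$.
- All other entries are $5/8$.

The entries are nondecreasing upwards and to the right, and the two rows of each hard pair coincide.

Consider a hard pair with $t$ hard pairs below it. Fix $N=\lfloor d/q\rfloor\ge c\min\{n,1/\gamma\}$ values $v$ for which $q$ divides $v+t+1$. The corresponding $2N$ entries of its two rows are its *candidates*. Independently for each hard pair, raise one uniformly chosen candidate by $\gamma$, and lower the mirror entry accordingly.

At a candidate, $B_t(v)+\gamma$ equals both $B_{t+1}(v)$ and, if $v<d$, $B_t(v+1)$. So monotonicity is preserved when the raised item is ranked first in its pair. The matrix $M=\phi^{-1}(A)$ is in $\mathcal C_{\rm SST}$ and has entries in $[0.03,0.97]$. Hard pairs have gap $\gamma$, and all other gaps are at least $1/8$.

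**Cost of one pair.** Let $\mu$ be the expected number of comparisons at the candidates of one hard pair, averaged over the construction. Abort the algorithm before this number exceeds $10\mu$. It still orders the pair correctly with probability at least $0.8$.

Let $P_e$ be the joint law of the transcript and the other pairs' choices when candidate $e$ is raised. Let $P_0$ be this law when none is raised. Under $P_0$, the output agrees with a uniformly random $e$ with probability at most $1/2$. Hence the total variation distance between $P_0$ and $P_e$ is at least $0.3$ on average over $e$.

By the chain rule, $\operatorname{KL}(P_0,P_e)\le C\gamma^2\mathbb E_0[Q_e]$, where $Q_e$ counts the comparisons at $e$. Since $\sum_eQ_e\le10\mu$, Pinsker's and Jensen's inequalities give $\mu\ge cN/\gamma^2$.

Different hard pairs have disjoint candidates, so some matrix in the construction costs $cTN/\gamma^2$. By Theorem 1(b), the same matrix costs $cT\log(1/\delta)/\gamma^2$. Averaging the two bounds proves the theorem. ∎

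### 5.5 Proof of Theorem 3(a)

Write $\psi'=f_1+\dots+f_R$ almost everywhere, where each $f_r\ge0$ is nonzero, bounded, monotone on an open interval and zero elsewhere. Let $F_r=\sup f_r$. Fix a closed interval $U_r$ of positive length on which $f_r\ge F_r/2$, and put $c_\Phi=\min_r\int_{U_r}f_r>0$. By (2), it suffices to prove
$$\omega_i\big(\Delta_i/(2R)\big)\ge c_\Phi.\tag{9}$$

Put $e=w_i-w_{i+1}>0$, $t_k=w_{i+1}-w_k$ and $G_r(t)=\int_t^{t+e}f_r$. Then $A_{ik}-A_{i+1,k}=\sum_rG_r(t_k)$, so $G_r(t_{k^*})\ge\Delta_i/R$ for some $r$ and $k^*$.

The derivative $f_r(t+e)-f_r(t)$ is first nonnegative and then nonpositive, and $G_r$ vanishes at infinity. Thus $\{t:G_r(t)\ge G_r(t_{k^*})/2\}$ is an interval $[\alpha,\beta]$. The items with $t_k\in[\alpha,\beta]$ form a nonempty run of judges of strength $\Delta_i/(2R)$. Their intervals $[A_{i+1,k-1},A_{i,k+1}]$ overlap consecutively and cover $[\psi(\alpha),\psi(\beta+e)]$. Hence the left side of (9) is at least $\int_\alpha^{\beta+e}f_r$.

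Suppose first that $e\le|U_r|$. Every $t$ with $[t,t+e]\subseteq U_r$ has $G_r(t)\ge eF_r/2\ge G_r(t_{k^*})/2$. Therefore $U_r\subseteq[\alpha,\beta+e]$, and (9) holds. If $e>|U_r|$, then $\max G_r\ge\int_{U_r}f_r$. The maximum is attained in $[\alpha,\beta]$, and (9) holds again. ∎

### 5.6 Proof of Theorem 3(b)

For the lower bound, choose $e$ with $\psi(e)=1/2+\Delta$ and $K$ with $\psi(K)\ge1-\Delta$. Form $\lfloor n/2\rfloor$ pairs of weights that differ by $e$, with all other differences at least $K$. The gaps equal $\Delta$ within pairs and are at least $1/2-\Delta\ge\Delta$ elsewhere. Theorem 1(b) gives the claim.

For the upper bound, put $\varepsilon=\Delta/25$ and $L=\log(n/\Delta)$. To *read* an entry is to estimate it with accuracy $\varepsilon/2$ and $\eta=0.01/n^2$, and to round the result to the nearest multiple $Y_{uk}$ of $\varepsilon$. This costs $O(L/\Delta^2)$ comparisons. Imagine all readings drawn in advance. We condition on a table $Y$ with $|Y_{uk}-A_{uk}|\le\varepsilon$ throughout, which occurs with probability at least $0.99$.

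The main step is that nearly linearly many readings determine most rows in every coordinate.

**Lemma 4.** *For any set $U$ of items, a randomized procedure reads $O(nL^5)$ entries and returns rows $\widehat A_{u\cdot}$, $u\in U$. The expected number of $u$ with $\|\widehat A_{u\cdot}-A_{u\cdot}\|_\infty>4\varepsilon$ is at most $|U|/1600$.*

Replace steps 1 and 2 of Algorithm 1 by $\lceil\log_2(200n)\rceil$ rounds. In each round, apply Lemma 4 to the union of the windows of the unfinished blocks. Then treat each unfinished block as follows.

- For every $k$, let $y^+$ and $y^-$ be the $(a+g-o)$-th and $(b-g-o)$-th largest values of $\widehat A_{uk}$ over $u\in W$. Choose the $k$ that maximizes $y^+-y^-$.
- Read $Y_{uk}$ for all $u\in W$. If the $(a-o)$-th and $(b-o)$-th largest readings differ by more than $4\varepsilon$, declare the block finished. Let $z_k$ be their midpoint, and form $V_t$ from these readings.

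The two order statistics in the second step are within $\varepsilon$ of $A_{ak}$ and $A_{bk}$. So a finished block always satisfies (5), and Lemma 2 applies.

Suppose that at most $g$ rows of $W$ violate the bound in Lemma 4. Then all the values $y^\pm$ are correct probes at accuracy $4\varepsilon$. The best judge of an inner index has $y^+-y^-\ge\Delta-8\varepsilon$. The chosen $k$ therefore has $A_{ak}-A_{bk}\ge\Delta-16\varepsilon=9\varepsilon$, and the block finishes.

Each window has at most $10h$ items, each item lies in at most $10$ windows, and $g+1\ge h/8$. By Lemma 4, a round at least halves the expected number of unfinished blocks. Hence all blocks of all stages finish with probability at least $0.99$. Abandon the run if they do not, or if a subroutine cannot be carried out.

The run makes $O(L^2)$ calls to Lemma 4, at a total cost of $O(nL^8/\Delta^2)$ comparisons. Step 4 costs $O(n\log(n/\delta)/\Delta^2)$. Parallel runs, as in Section 5.1, complete the proof. ∎

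#### 5.6.1 Proof of Lemma 4

A reading confines $w_u-w_k$ to the closed, possibly unbounded interval
$$D_{uk}=\{t:|\psi(t)-Y_{uk}|\le\varepsilon\}.$$
Let $E$ consist of $0$ and the finite endpoints of all intervals that a reading could produce. Then $|E|\le C/\Delta$.

Each $u\in U$ has a set $O_u$ of *open* columns, whose values are not yet assigned. Initially $O_u=[n]$. We describe a step that passes from $|O_u|\le d$ to $|O_u|\le d/2$ for all $u$, and we apply it for $d=n,n/2,\dots$ until $d<1$. Put
$$\alpha=c_1/L,\qquad\rho=c_2\alpha/L,\qquad m=\lceil16n/(\rho^2d)\rceil,$$
where $c_1,c_2$ are small constants. If $|U|\le m$, read all open entries and stop. So assume $m<|U|$.

Say that a family of intervals $(I_k)_{k\in[n]}$ *explains* row $u$ if there is a real $x$ such that

1. $x-I_k$ meets $D_{uk}$ for every $k\in O_u$;
2. $x-I_k\subseteq D_{uk}$ for all but at most $d/8$ columns $k\in O_u$.

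**Explaining a sample.** Draw $u_1,\dots,u_m$ independently and uniformly from $U$, and read their open entries. Find reals $x_j$ and $w'_k$ with $x_j-w'_k\in D_{u_jk}$ whenever $k\in O_{u_j}$. This system of difference constraints is feasible, since the true weights satisfy it. For $S\subseteq[m]$, put
$$I_k=\bigcap_{j\in S:\ k\in O_{u_j}}(x_j-D_{u_jk}),\tag{10}$$
where an empty intersection is $\mathbb R$. Since $w'_k\in I_k$, condition 1 holds for every $u_j$ with $x=x_j$.

Include each $j$ in $S$ independently with probability $\rho$. Fix $k$, and list the intervals $x_j-D_{u_jk}$ with $k\in O_{u_j}$ by decreasing left endpoint. In expectation, at most $1/\rho$ of them precede the first member of $S$. The same holds for increasing right endpoints. So in expectation at most $2/\rho$ of these intervals fail to contain $I_k$.

It follows that the expected number of $j$ violating condition 2 at $x=x_j$ is at most $16n/(\rho d)\le\rho m$. Add these $j$ to $S$. This only shrinks the intervals $I_k$, so now every sampled row is explained. The enlarged set has expected size at most $2\rho m$. Redraw it until $|S|\le4\rho m$, which needs no further readings.

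**Explaining most rows.** Fix any index set $S$ of size $r\le4\rho m$, and condition on the rows $(u_j)_{j\in S}$. Let $(x_j)_{j\in S}$ range over the points of $\mathbb R^r$ for which the intervals (10) are nonempty.

The finite endpoints of these intervals have the form $x_j-e$ with $e\in E$. Conditions 1 and 2 compare $x$ with numbers of the form $x_j-e+e'$, where $e,e'\in E$. The set of explained rows is therefore determined by the order, with ties, of these numbers.

This order is determined by the signs of at most $P=r^2|E|^4$ affine functions on $\mathbb R^r$. By the standard count of faces in a hyperplane arrangement, there are at most $(2P+1)^r\le e^{CrL}$ sign patterns.

A fixed set that misses more than a fraction $\alpha$ of $U$ contains all the other $m-r\ge m/2$ sampled rows with probability at most $e^{-\alpha m/2}$. Take a union bound over the sign patterns and over the at most $(m+1)^{4\rho m}$ index sets. The family we constructed leaves more than a fraction $\alpha$ of $U$ unexplained with probability at most
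$$\exp(C\rho mL-\alpha m/2)\le e^{-\alpha m/4}\le\alpha.$$
Here we used that $c_2$ is small and that $m\ge16/\alpha^2$.

**Closing columns.** Fix a row $u$ with $O_u\ne\emptyset$. For $k\in O_u$, let $X_k=\{x:x-I_k\subseteq D_{uk}\}$, which is an interval or empty. Let $b(x)$ count the $k\in O_u$ with $x\notin X_k$. The endpoints of the $X_k$ cut the line into at most $4n+1$ cells on which all memberships are constant.

Read $O(L)$ uniformly random open entries of row $u$. By Hoeffding's inequality and a union bound over the cells, they give an empirical estimate $\widehat b$ with $\sup_x|\widehat b(x)-b(x)|\le d/16$, with probability at least $1-\alpha$.

Put $X=\{x:\widehat b(x)\le3d/16\}$. Close every column $k$ for which $\psi$ varies by at most $2\varepsilon$ on $X-I_k$, and let $\widehat A_{uk}$ be any value of $\psi$ on that set. If $X$ is empty or more than $d/2$ columns remain open, close them all with arbitrary values.

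Suppose that $u$ is explained, with witness $x_u$, and that $\widehat b$ is accurate. Then $x_u\in X$, and $b\le d/4$ on $X$. Choose a point of $X$ in its leftmost cell and one in its rightmost cell. All but at most $d/2$ of the intervals $X_k$ contain both points, and hence contain $X$. For these columns $X-I_k\subseteq D_{uk}$, so they are closed, and no arbitrary values are used.

For any closed column, condition 1 shows that $X-I_k$ meets $D_{uk}$. Therefore $|\widehat A_{uk}-Y_{uk}|\le3\varepsilon$, and $|\widehat A_{uk}-A_{uk}|\le4\varepsilon$.

One step thus assigns an inaccurate value in at most a fraction $3\alpha$ of the rows, in expectation. It reads at most $md+O(nL)=O(nL^4)$ entries. There are $O(L)$ steps, so a small enough $c_1$ gives the lemma. ∎

## 6 Discussion

For complete rankings, most of the benefit of a parametric model comes from transitivity alone. One informative opponent for each adjacent pair makes nearly linear ranking possible. Further knowledge of the model saves at most a factor $\min\{n,1/\Delta\}$, up to logarithms, and only logarithmic factors when the link is regular.

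Theorem 1 does not extend to top-$k$ selection with the same notion of gap. In an example adapted from [FHO+17], $M_{1n}=3/4$ and all other pairs are essentially fair. The best item is separated from every other item by a constant, yet finding the one informative pair takes order $n^2$ comparisons. A characterization for partial rankings would have to account for such clusters of nearly identical items, and it remains open.

We have not optimized the logarithmic factors. It is also open whether the rate in Theorem 3(b) is attainable for every link without knowing it, and whether Theorem 1 extends to settings in which only some pairs may be compared.
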